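# Contagion with Fading Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much memory is needed for similarity-based learning to select the threshold found by Steiner and Stewart (2007). Two players face binary coordination games with a uniformly distributed fundamental. They share a similarity function that is positive on a compact window of width $2\tau$, and they discount experience exponentially, with memory lengths of the same order $L$. As $\tau\to0$, the Steiner–Stewart threshold survives if $\tau L\to\infty$. The scale $1/\tau$ cannot be lowered in general. If $L\to\infty$ but $\tau L\to0$, and similarity is symmetric, contagion selects the equilibrium with the larger *weighted Nash product*, with weights proportional to the players' memory lengths. This equilibrium may be risk dominated. For identical players with complete information, we also show that an off-center window pushes the threshold to the edge of the multiplicity region when $\tau L\to0$. With a centered uniform window and fixed $L$, their threshold remains random, and we find its exact limit distribution.

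**Keywords:** Similarity, learning, contagion, memory, global games, risk dominance, Nash product.

## 1 Introduction

Players who never meet the same game twice can still learn by averaging the payoffs they have seen in similar games. Steiner and Stewart (2007) show that, in coordination problems, such learning spreads behavior outward from games with a dominant action. As the width $\tau$ of the similarity function vanishes, a single threshold comes to separate the games in which players invest from those in which they do not.

The players in that model never forget. Steiner and Stewart conjecture (Section 3) that their results will still describe play most of the time under exponential discounting, provided the discount factor is near one. Discounting and narrow similarity, however, both discard data. A player who remembers about $L$ periods has on the order of $\tau L$ similar cases at hand. This paper studies what is selected when that number is large and when it is small. Throughout, there are two players, the fundamental is uniform, any signal noise is bounded and proportional to $\tau$, and similarity is positive on a compact window.

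If the two memories are comparable and $\tau L\to\infty$, however slowly, the Steiner–Stewart threshold is selected. Our main result concerns the opposite case, in which memories grow without bound but $\tau L\to0$. A player then almost always relies on one case, and copies what her opponent did in it. One might expect contagion to break down. Instead, with symmetric similarity, it selects a unique threshold by a different criterion: both players invest when

$$\prod_i u_i(\theta,1)^{L_i}>\prod_i\bigl(-u_i(\theta,0)\bigr)^{L_i},$$

and neither invests when the inequality is reversed. Here $u_i(\theta,a)$ is player $i$'s return to investing against action $a$, and $L_i$ is her memory length. With equal memories this is risk dominance. With unequal memories, the player who remembers longer has more say. In the example of Section 2, the ratio of memory lengths can place the threshold anywhere in the region of multiple equilibria, even though both discount factors tend to one.

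Two further results concern identical players with complete information. If the window is off center and $\tau L\to0$, one action spreads through the whole multiplicity region, whatever the shape of similarity inside the window. If the window is centered and uniform and $L$ is fixed, the threshold has an explicit nondegenerate limit distribution. In the leading example of Steiner and Stewart, risk-dominated play then persists with probability of order $L^{-1/2}$ as similarity becomes arbitrarily narrow.

Section 2 explains the mechanism informally. Section 3 sets out the model and the main theorem, and Section 4 gives a corollary and the two further results. Section 5 discusses related work. The longer proofs are in the appendix.

## 2 Example

Let $\theta$ be uniform on $[-1,2]$, with payoffs as in Table 1. For $\theta\in(\frac14,\frac34)$ there are two strict equilibria, and investing (I) is risk dominant when $\theta>\frac12$.

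| | I | NI |
|---|---|---|
| **I** | $\theta+\frac14,\ \theta-\frac14$ | $\theta-\frac34,\ 0$ |
| **NI** | $0,\ \theta-\frac54$ | $0,\ 0$ |

*Table 1: The row player is the keener investor.*

Suppose that players observe $\theta$ and regard all fundamentals within distance $\tau$ as equally similar. Player $i$ gives weight $e^{-k/L_i}$ to a case that is $k$ periods old. The reasoning in this section is heuristic.

Similar cases arrive at intervals of order $1/\tau$. When $\tau L_i$ is small, the latest one usually outweighs all the others together, so the player copies her opponent's action in that case. Copying favors neither action. It merely makes the boundary between investing and not investing wander.

Payoffs matter on the rare occasions when two similar cases arrive close together and conflict. Suppose they are $k$ periods apart and the opponent invested only in the older one. Player $i$ then invests if $e^{-k/L_i}u_i(\theta,1)+u_i(\theta,0)>0$, that is, if

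$$k<L_i\beta_i(\theta),\qquad\text{where}\quad \beta_i(\theta)=\log\frac{u_i(\theta,1)}{-u_i(\theta,0)}.\tag{1}$$

Short gaps $k$ are almost equally likely. Hence player $i$ tilts play toward investment at a rate proportional to $L_i\beta_i(\theta)$, or away from it when this number is negative. In Table 1, $\beta_1>0>\beta_2$ throughout $(\frac14,\frac34)$, so the players pull in opposite directions. This suggests that investment spreads where $L_1\beta_1+L_2\beta_2>0$.

The sketch leaves two difficulties. The players' strategies differ and need not be threshold strategies, so there is no single boundary to follow. Also, the frequency with which each player meets conflicting cases is endogenous, and a difference between the two frequencies would change the weights. The proof shows that they agree to leading order, without computing either.

## 3 The Learning Model

In each period $t=1,2,\dots$ a fundamental $\theta_t$ is drawn from a compact interval $\Theta$. Player $i\in\{1,2\}$ observes $x^i_t=\theta_t+s\tau\epsilon^i_t$, where $s\ge0$ is fixed. Thus noise and similarity shrink in proportion, as in Proposition 4.1 of Steiner and Stewart (2007), and $s=0$ is complete information. We write $j$ for the opponent of $i$. Action 0 pays zero, and action 1 (investing) pays $u_i(\theta,a)$ against action $a$. Unlike in that paper, the players' payoffs may differ. We assume the following.

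**A1.** Each $u_i(\theta,a)$ is continuous and strictly increasing in $\theta$, and $u_i(\theta,1)>u_i(\theta,0)$.

**A2.** For both players, $u_i(\min\Theta,1)<0<u_i(\max\Theta,0)$. The *multiplicity region* $M=(\theta_-,\theta_+)$, on which $u_i(\theta,1)>0>u_i(\theta,0)$ for both players, is nonempty.

**A3.** The variables $\theta_t,\epsilon^1_t,\epsilon^2_t$ are all independent. Each $\theta_t$ is uniform, with density $\phi$. The errors have a common density, positive on $(-1,1)$ and zero elsewhere.

**A4.** The similarity function $g$ is a probability density. It is continuous and positive on a window $[\mu-1,\mu+1]$, where $|\mu|<1$, and zero elsewhere.

Player $i$ has memory length $L_i\ge1$ and discount factor $\rho_i=e^{-1/L_i}$. Let $L=\max\{L_1,L_2\}$. After each period she learns the return to investing, whether or not she invested. Her *score* at signal $x$ starts from $R^i_1(x)=0$ and evolves by

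$$R^i_{t+1}(x)=\rho_iR^i_t(x)+g\Bigl(\frac{x^i_t-x}{\tau}\Bigr)\,u_i\bigl(\theta_t,a^j_t(x^j_t)\bigr).\tag{2}$$

Her strategy is $a^i_t(x)=1$ if $R^i_t(x)>0$ and $a^i_t(x)=0$ if $R^i_t(x)<0$, with ties broken arbitrarily. The score is the numerator of the discounted payoff estimate proposed by Steiner and Stewart.

### 3.1 Long-run Characterization

Consider a sequence of parameters $(\tau,L_1,L_2)$ with $\tau\to0$. Learning *selects the threshold* $\theta^*$ if, for each player $i$ and each $x\ne\theta^*$ in the interior of $\Theta$,

$$\liminf_{t\to\infty}\Pr\bigl[(x-\theta^*)R^i_t(x)>0\bigr]\longrightarrow1$$

along the sequence.

There are two candidate thresholds. For $\theta\in M$, define $\beta_i(\theta)$ by (1). Let $\pi_i(\theta)=1/(1+e^{\beta_i(\theta)})$, the probability of investment by the opponent that makes $i$ indifferent. Let $Z$ have density $g$, independently of the errors, and put $\Gamma(y)=\Pr[y+Z+s(\epsilon^2-\epsilon^1)>0]$. The first candidate, $\theta^\infty$, solves

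$$\Gamma^{-1}(\pi_1(\theta))+\Gamma^{-1}(\pi_2(\theta))=0.\tag{3}$$

The left side is strictly decreasing, and a root in $M$ exists in the two cases of interest. If $u_1=u_2$, equation (3) reads $\pi_i(\theta)=\Gamma(0)$, which is the Steiner–Stewart formula for two players. If $g$ is even, it reads $\pi_1+\pi_2=1$, or equivalently $\beta_1+\beta_2=0$, which is the risk-dominance threshold.

The second candidate, $\theta^\alpha$, is defined for positive weights $\alpha_1,\alpha_2$ by

$$\alpha_1\beta_1(\theta)+\alpha_2\beta_2(\theta)=0.\tag{4}$$

The left side increases strictly from $-\infty$ to $\infty$ on $M$, so there is exactly one root.

**Theorem 3.1.** *Assume A1–A4. Let $\tau\to0$, $L\to\infty$, and $L_i/(L_1+L_2)\to\alpha_i\in(0,1)$.*

*(i) If $\tau L\to\infty$ and (3) has a root $\theta^\infty\in M$, then learning selects $\theta^\infty$.*

*(ii) If $\tau L\to0$ and $g$ is even, then learning selects $\theta^\alpha$.*

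*Proof.* See the appendix. □

Since the theorem holds along every such sequence, it covers both orders of limits. Sending the discount factors to one first gives $\theta^\infty$, as the conjecture of Steiner and Stewart suggests. Narrowing an even similarity function first gives $\theta^\alpha$, which depends neither on the shape of $g$ nor on the noise.

The proof of part (ii) studies the long-run probability of investment as a function of the signal. Pure copying would make this function linear on $M$. Conflicting cases bend it, by an amount proportional to $L_1\beta_1+L_2\beta_2$ times the frequency of conflict. Above $\theta^\alpha$ all the bending is in one direction, and a bounded function can bend only so much. When $L$ is large, conflict must therefore be rare there and the function nearly constant. The adjoining dominance region forces the constant to be one.

## 4 Limit Results and Comparative Statics

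### 4.1 Unequal Memories

The ratio of memory lengths plays no role in part (i). In part (ii) it can decide the outcome entirely.

**Corollary 4.1.** *Take the payoffs of Table 1, assume A3 and A4, and let $g$ be even. For every $\theta^*\in M=(\frac14,\frac34)$ there is a number $r>0$ with the following property. If $\tau\to0$, $L\to\infty$ and $L_1/L_2\to r$, then learning selects $\frac12$ when $\tau L\to\infty$, and selects $\theta^*$ when $\tau L\to0$.*

*Proof.* Since $\beta_1>0>\beta_2$ on $M$, we may take $r=-\beta_2(\theta^*)/\beta_1(\theta^*)$ in Theorem 3.1. □

For instance, the threshold is $\frac38$ if player 1 remembers $\log7/\log\frac53\approx3.8$ times as long as player 2.

Suppose also that $s>0$ and the error density is continuous. By Carlsson and van Damme (1993), at each signal in $M$ other than $\frac12$, only the risk-dominant action survives iterated dominance once the noise is small. At signals between $\theta^*$ and $\frac12$, learners with $\tau L\to0$ therefore choose a serially dominated action with probability tending to one.

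### 4.2 Off-center Similarity

The scale $1/\tau$ is also needed when the players are identical.

**Proposition 4.1.** *Assume A1–A4, $s=0$ and $u_1=u_2$. Let $\tau\to0$ and $\tau L\to0$. Learning selects $\theta_-$ if $\mu>0$, and $\theta_+$ if $\mu<0$.*

*Proof.* See the appendix. □

In the leading example of Steiner and Stewart, $u_i(\theta,a)=\theta+a-1$, so $M=(0,1)$ and $\theta^\infty=\int_{-\infty}^0g$. Take a similarity function with 99 percent of its mass below zero, on a window that extends slightly further to the right than to the left. The threshold is $0.99$ when $\tau L\to\infty$, and $0$ when $\tau L\to0$.

### 4.3 A Fixed Discount Factor

Suppose now that $u_1=u_2$ and that $L_1=L_2=L$ stays fixed. Write $\beta=\beta_i$, let $\theta^*$ be its root, and put

$$n(\theta)=\operatorname{sign}(\beta(\theta))\,\bigl\lfloor L|\beta(\theta)|\bigr\rfloor .$$

**Proposition 4.2.** *Assume A1–A4, identical payoffs and memories, $s=0$, and $g$ uniform on $[-1,1]$. Let $\vartheta$ be a random variable on $M$ with density proportional to*

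$$\exp\Bigl(-2\phi\int_{\theta^*}^{\theta}n(y)\,dy\Bigr).\tag{5}$$

*For any finite set $\Xi$ of interior signals, let $d_{t,\tau}$ be the total variation distance between the laws of $(a^i_t(x))_{i,\,x\in\Xi}$ and $(\mathbf 1\{x>\vartheta\})_{i,\,x\in\Xi}$. Then, for fixed $L$, $\lim_{\tau\to0}\limsup_{t\to\infty}d_{t,\tau}=0$.*

*Proof.* See the appendix. □

For $u_i=\theta+a-1$ we have $|n-L\beta|\le1$ and

$$\int_{1/2}^\theta\beta=\log2+\theta\log\theta+(1-\theta)\log(1-\theta).$$

This expression is at least $2(\theta-\frac12)^2$, and is asymptotic to it near $\frac12$. By dominated convergence, $\sqrt{8\phi L}\,(\vartheta-\frac12)$ converges to a standard normal variable as $L\to\infty$, together with its absolute moments. In the narrow limit, a player therefore takes the risk-dominated action with long-run probability

$$\phi\,E\bigl|\vartheta-\tfrac12\bigr|\sim\sqrt{\frac{\phi}{4\pi L}}.$$

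No discount factor below one gives exact selection, even in this fully symmetric case.

## 5 Related Literature

The learning rule, the contagion argument and the threshold $\theta^\infty$ come from Steiner and Stewart (2007); Steiner and Stewart (2008) treat a larger class of complete information games. Part (i) of Theorem 3.1 adapts their argument to a process whose sampling error never disappears. The other results concern a regime in which individual payoff estimates obey no law of large numbers, so their modified game does not describe behavior.

Harsanyi and Selten (1988) characterize risk dominance in $2\times2$ games by the unweighted product of deviation losses. Weighted products are familiar from bargaining. The closest precedent for our weights is Young (1993), where populations that sample more of the past obtain more bargaining power. His result rests on rare mistakes in one repeated demand game. Here there are no mistakes, and the logarithms in (4) arise from comparing payoffs with exponentially decaying weights.

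Block, Fudenberg and Levine (2019) study how memory length affects learning in a fixed game. Xu and Yun (2019) distinguish memory-abundant and memory-deficient regimes for a single decision maker. Sandholm (2010) examines the role of the order of limits in stochastic stability. Koh, Li and Uzui (2025) relate risk-dominant selection to the speed of Bayesian learning about one persistent fundamental. These papers do not consider extrapolation across games.

Mathematically, the regime $\tau L\to0$ resembles a weakly biased voter model. Expanding around pure copying is the idea behind the voter model perturbations of Cox, Durrett and Perkins (2013). Controlling the number of disagreeing neighbors through a drift identity is an idea used by Sturm and Swart (2008) and Sun, Swart and Yu (2018). We borrow both ideas, though we use none of their theorems: our process carries an infinite history and has two layers whose biases may be opposed. Lemma A.1 is the standard construction of a lowest stationary process for a monotone system (Liggett 1985).

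## 6 Conclusion

In the model studied here, the selection result of Steiner and Stewart extends to memories that are long relative to $1/\tau$, and in general not to memories that are short relative to it. Below that scale, with symmetric similarity and growing memories, contagion is driven by rare conflicts between two remembered cases, and memory length acts as bargaining power.

We have not treated the boundary regime in which $\tau L$ has a positive finite limit. Nor have we treated nonuniform priors, or similarity functions that decay continuously to zero. The weights in (4) may well differ for the latter.

## A Appendix

### A.1 Preliminaries

Reversing the signs of fundamentals and errors, exchanging the actions, and replacing $u_i(\theta,a)$ by $-u_i(-\theta,1-a)$ and $g(z)$ by $g(-z)$ preserves the assumptions. It reflects all the thresholds and the law (5). It therefore suffices to bound from below the probability that scores are positive.

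A *site* is a pair $(x,i)$. The *draw* $(\theta_t,\epsilon^1_t,\epsilon^2_t)$ *hits* $(x,i)$ if its similarity weight in (2) is positive. A draw that does not hit a site leaves the sign of the score there unchanged. Extend the draws to all $t\in\mathbb Z$.

**Lemma A.1.** *Let $v_i\le u_i$ be bounded, measurable and nondecreasing in the opponent's action. There is a bounded stationary solution $(R_t)$ of (2) with payoffs $v_i$ and strategies $a^i_t=\mathbf 1\{R^i_t>0\}$, in which $R_t$ depends only on draws before $t$. For any finite set of sites, the lower limit as $t\to\infty$ of the probability that the actual scores are all positive there is at least the corresponding probability for $R_0$.*

*Proof.* Start the process at time $-n$ from the constant scores $-\sup g\,\sup|v_i|/(1-\rho_i)$, below which it can never fall. The update preserves order, so the scores at each date increase with $n$. The map $R\mapsto\mathbf 1\{R>0\}$ commutes with increasing limits, so the limit solves (2). It is stationary by construction.

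The actual scores at time $t$ dominate those of the process started in this way at time 1. The latter have the law of the time-0 scores started at $1-t$. Now let $t\to\infty$. □

From here on, $R$ and $a$ refer to this stationary process. Draws, signals and sites are measured in units of $\tau$. Fixed parameters and the arguments of payoff functions keep their original units. Fundamentals then have density $\nu=\phi\tau$. Put $m=\nu L$. Positive constants $c,C$ may change from line to line, but do not depend on $\tau,L_1,L_2$. All estimates hold far enough along the sequence.

For Theorem 3.1 and Proposition 4.1, fix an interior signal $x_0$ above the claimed threshold. Choose $\theta'\in M$ strictly between the threshold and $x_0$, and an interior $\theta''>x_0$ with $u_i(\theta'',0)>0$ for both players. Put $A=\theta'/\tau$ and $B=\theta''/\tau$. We must show that $\Pr[R^i_0(x_0/\tau)>0]\to1$.

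### A.2 Proof of Theorem 3.1(ii)

Here $m\to0$ and $\nu=o(m)$. Write $\beta_i=\beta_i(\theta')$, so that $\alpha_1\beta_1+\alpha_2\beta_2>0$. Let $h=2+2s$. Apply Lemma A.1 with

$$v_i(\theta,a)=\begin{cases}u_i(\min\Theta,0)&\theta<\theta',\\ u_i(\theta',a)&\theta'\le\theta\le\theta'',\\ u_i(\theta'',0)&\theta>\theta''.\end{cases}$$

The scores on $[A-h,B+h]$ form a closed system. We may therefore glue the ends of the state space into a circle without changing them, which makes the law of the draws translation invariant.

A draw hits $(x,i)$ with probability $2\nu$. Given a hit, $z=x^i-x$ is uniform on $[-1,1]$ and independent of $\eta=x^j-x^i$. The law of $\eta$ is symmetric and is the same for both players. Put $Y=z+\eta$ and $Kf(x)=Ef(x+Y)$. For players $i,i'$ define

$$p^i(x)=Ea^i_0(x),\qquad p=p^1+p^2,\qquad d^{ii'}(x,x')=\Pr[a^i_0(x)\ne a^{i'}_0(x')].$$

**Step 1: Weights.** Fix $\hat\theta\in(x_0,\theta'')$. Let $\psi$ be the tent function with support $[A+h,B+2h]$ and peak $1/\tau$ at $\hat\theta/\tau$. Its slopes are $\ell_1$ and $-\ell_2$, where $\ell_1\to1/(\hat\theta-\theta')$ and $\ell_2\to1/(\theta''-\hat\theta)$. Write $\langle f\rangle=\int\psi f$.

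The points within distance $y\ge1$ of the complement of $[A,B]$ have total $\psi$-weight at most $Cy^2$. For $0\le f\le1$,

$$|\langle f(\cdot+y)\rangle-\langle f\rangle|\le C\bigl(y^2+|y|\langle f\rangle^{1/2}\bigr),\tag{6}$$

$$|\langle f(\cdot+y)+f(\cdot-y)-2f\rangle|\le Cy^2.\tag{7}$$

To see (6), note that its left side is at most $C|y|(|y|+\int_{\operatorname{supp}\psi}f)$, and that $\int_{\operatorname{supp}\psi}f\le2r+C\langle f\rangle/r$ for every $r>0$. Inequality (7) holds because $\psi''$ is a measure of bounded total variation.

Define

$$q^{ii'}(y)=\langle d^{ii'}(\cdot,\cdot+y)\rangle,\qquad D=1+\sup_{i,i',\,|y|\le1}q^{ii'}(y).$$

Call a quantity *negligible* if its absolute value is at most $C\sqrt D+o(1)D$, and write $\approx$ for equality up to a negligible quantity. The triangle inequality for $d$, applied in steps of length at most one, and (6) give

$$\langle d^{ii'}(\cdot+y,\cdot+y')\rangle\le C(1+|y|+|y'|)^3D.\tag{8}$$

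By (6) again, uniformly for bounded $y,y'$,

$$\langle d^{ii'}(\cdot+y,\cdot+y')\rangle\approx q^{ii'}(y'-y).\tag{9}$$

In particular, for bounded arguments, $q^{ii'}(y)\approx q^{i'i}(-y)$, and $q^{ii''}(y+y')\le q^{ii'}(y)+q^{i'i''}(y')$ up to a negligible error.

**Step 2: Tracing a conflict backward.** Let $\Pr_x$ denote probability given that draw 0 hits $(x,i)$, with specified errors and a specified position relative to $x$. The probability bounds in Steps 2 and 3 are uniform in these specifications.

Call period 0 *relevant*. Going backward, call period $r<0$ relevant if $|\theta_r-x|\le(n+2)h$, where $n$ is the number of relevant periods strictly between $r$ and 0. A draw before time 0 is then relevant whenever it hits $(x,i)$, or hits a site $(x^{i'}_{r'},i')$ of a later relevant period $r'$.

Let $N_T$ count the relevant periods in $[-T,-1]$. Each step increases this count with conditional probability at most $C\nu(1+n)$. Hence

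$$E(1+N_T)^{16}\le e^{C\nu T},\qquad \Pr[N_T\ge2]\le C(\nu T)^2.\tag{10}$$

Let $U_T$ be the event that both of the following hold:

- every relevant $r\in[-T,0]$ has $\theta_r\in[A,B]$;
- the values $a^{i'}_{-T}(x^{i'}_r)$, over these periods and both players, are all equal.

On $U_T$, induction forward in time shows that both players take this common action in every one of these periods. Indeed, everything added to their scores at these sites since time $-T$ favors that action. So all payoffs in these periods have the same sign.

The state $R_{-T}$ is independent of the draws in $[-T,0]$. Given those draws relative to $x$, the event $U_T$ concerns $2(1+N_T)$ sites within distance $C(1+N_T)$ of $x$. Let $\mathcal E$ be any event determined by those relative draws. A union bound, (8), and the bound on the weight near the complement of $[A,B]$ give

$$\langle\Pr\nolimits_x(\mathcal E\setminus U_T)\rangle\le CD\,E\bigl[(1+N_T)^4;\mathcal E\bigr]\le CD\,e^{C\nu T}\Pr(\mathcal E)^{3/4}.\tag{11}$$

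The second inequality follows from Hölder's inequality and (10).

**Step 3: Only two cases matter.** Let the draws up to time 0 that hit $(x,i)$ have dates $-k_l$, where $0=k_1<k_2<\cdots$, and coordinates $z_l,\eta_l,Y_l$. Then $R^i_1(x)=\sum_lX_l$, where $X_l$ is $\rho_i^{k_l}g(z_l)$ times the payoff in case $l$. Thus $c\rho_i^{k_l}\le|X_l|\le C\rho_i^{k_l}$. Put

$$b=\mathbf 1\{X_1>0\},\qquad b'=\mathbf 1\{X_1+X_2>0\}.$$

We claim that

$$\Pr\nolimits_x[a^i_1(x)\ne b]\le Cm,\qquad\langle\Pr\nolimits_x[a^i_1(x)\ne b]\rangle\le Cm^{3/4}D,\tag{12}$$

$$\langle\Pr\nolimits_x[a^i_1(x)\ne b']\rangle=o(m)D.\tag{13}$$

Fix a large constant $\Lambda$. For $l\ge2$ let $T_l=\lceil(\Lambda+l)L\rceil$, $\mathcal E_l=\{k_l\le T_l\}$, and $\mathcal F_l=\mathcal E_l\setminus U_{T_l}$. Then

$$\Pr(\mathcal E_l)\le\binom{T_l}{l-1}(2\nu)^{l-1}\le(C_\Lambda m)^{l-1}.$$

By (11),

$$\sum_{l\ge2}\langle\Pr\nolimits_x\mathcal F_l\rangle\le C_\Lambda m^{3/4}D,\qquad \sum_{l\ge3}\langle\Pr\nolimits_x\mathcal F_l\rangle\le C_\Lambda m^{3/2}D.$$

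Outside $\mathcal F_l$, either $X_1,\dots,X_l$ all have the same sign, or $|X_l|\le Ce^{-\Lambda-l}$. For large $\Lambda$, therefore, $a^i_1(x)=b$ unless some $\mathcal F_l$ occurs. This proves (12).

Now suppose that no $\mathcal F_l$ with $l\ge3$ occurs. If $X_1$ and $X_2$ have the same sign, then $a^i_1(x)=b'$. If they have opposite signs, then $\sum_{l\ge3}|X_l|\le Ce^{-\Lambda}$. In that case $a^i_1(x)=b'$ unless there is a near tie, $|X_1+X_2|\le Ce^{-\Lambda}$.

Fix $T=\lceil C_0L\rceil$, with $C_0$ so large that $k_2\ge T$ implies $|X_2|<|X_1|/2$. A near tie requires $k_2\le T$ and the failure of $U_T$. Since $v_i$ takes four values, it also confines $k_2$ to at most $C(1+Le^{-\Lambda})$ integers determined by $z_1,z_2$. Each has probability at most $2\nu$.

Apply the first inequality in (11), treating $\{N_T\ge2\}$ separately by Hölder's inequality and (10). Near ties contribute at most $CD(\nu+me^{-\Lambda}+m^{3/2})$, with $C$ independent of $\Lambda$. Since $\nu=o(m)$ and $\Lambda$ is arbitrary, (13) follows.

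Define $O_i(x)=E[a^i_1(x)-b\mid\text{draw 0 hits }(x,i)]$. Actions change only at hits, so stationarity gives $p^i(x)=E[a^i_1(x)\mid\text{hit}]$. On the support of $\psi$ we have $b\ge a^j_0(x+Y_1)$, with equality when $x\le B-h$. Hence on that support

$$p^i\ge Kp^j+O_i,\tag{14}$$

with equality outside a set of bounded weight. By (7) and (12), it follows that

$$\langle p^1\rangle\approx\langle p^2\rangle.\tag{15}$$

**Step 4: The effect of the second case.** Call the first two cases *far* if $|Y_2-Y_1|>1$, and *near* otherwise. Define

$$H_i=E\bigl[q^{jj}(Y_2-Y_1);\text{far}\bigr]+E\bigl[q^{ij}(\eta_2);\text{near}\bigr].$$

We show that

$$\langle O_i\rangle/(\nu L_i)\approx\beta_iH_i.\tag{16}$$

Since $\nu L_i\ge cm$, errors in $\langle O_i\rangle$ equal to $m$ times a negligible quantity may be ignored. By (13), we may replace $a^i_1(x)-b$ by $b'-b$. This vanishes unless $k_2\le T$ and $U_T$ fails. By (10) and (11), we may also discard the event that some period strictly between $-k_2$ and 0 is relevant, at a cost of $Cm^{3/2}D$.

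There remain the disjoint events $\mathcal G_k$, for $1\le k\le T$, that draw $-k$ hits $(x,i)$ and no period strictly between $-k$ and 0 is relevant. Their probabilities are

$$2\nu(1-4h\nu)^{k-1}=2\nu(1+O(m)).$$

Given $\mathcal G_k$, the state $R_{-k}$ has its stationary law and is independent of the coordinates of the two cases. Points $x>B-h$ contribute only $O(m)$, so we may compute as though both fundamentals lie in $[A,B]$.

On $\mathcal G_k$, the older payoff is positive exactly when $b_2:=a^j_{-k}(x+Y_2)$ equals 1. No intervening draw hits $(x+Y_1,j)$, so $b=a^j_{-k+1}(x+Y_1)$. Draw $-k$ hits that site exactly when the cases are near. Set

$$b_1=\begin{cases}a^j_{-k}(x+Y_1)&\text{if far},\\ a^i_{-k}(x+z_2)&\text{if near}.\end{cases}$$

If the cases are far, then $b=b_1$. If they are near, then (12) for player $j$, together with (6), gives $\langle\Pr[b\ne b_1]\rangle\approx0$. We may therefore replace $b$ by $b_1$. Given the coordinates, the law of $(b_1,b_2)$ does not depend on $k$.

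Let $\Delta=\log(g(z_2)/g(z_1))$, which is bounded. There are two ways in which the older case can change the decision:

- if $(b_1,b_2)=(0,1)$, it raises the action exactly when $k<L_i(\Delta+\beta_i)$;
- if $(b_1,b_2)=(1,0)$, it lowers the action exactly when $k\le L_i(\Delta-\beta_i)$.

Given the coordinates, put $d=\Pr[b_1\ne b_2]$ and $e=E[b_2-b_1]$. The two patterns have probabilities $(d+e)/2$ and $(d-e)/2$, and $\langle d\rangle\le CD$ by (8). Sum over $k$. Rounding costs $O(\nu D)$ and the factor $1+O(m)$ costs $O(m^2D)$, so

$$\frac{\langle O_i\rangle}{\nu L_i}\approx E\bigl[w_-(\Delta)\langle d\rangle+w_+(\Delta)\langle e\rangle\bigr],\qquad w_\pm(\Delta)=(\Delta+\beta_i)^+\pm(\Delta-\beta_i)^+ .$$

Negating all of $z_1,z_2,\eta_1,\eta_2$ preserves their law, nearness, and $\Delta$, because $g$ is even. Averaging over this symmetry and using (7) replaces $\langle e\rangle$ by $O(1)$ for far cases and by $\langle p^j-p^i\rangle+O(1)$ for near ones. By (15), the term in $e$ is negligible.

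By (9), $\langle d\rangle\approx q^{jj}(Y_2-Y_1)$ for far cases and $\langle d\rangle\approx q^{ij}(\eta_2)$ for near ones. The map $(z_1,z_2)\mapsto(-z_2,-z_1)$ preserves the law of the coordinates, $Y_2-Y_1$, and $\eta_2$, and it negates $\Delta$. Since $w_-(\Delta)+w_-(-\Delta)=2\beta_i$, averaging over this map proves (16).

**Step 5: Both players meet conflicts equally often.** We show that

$$H_1\approx H_2,\qquad H_1\ge cD-C\sqrt D.\tag{17}$$

Fix a bounded $y$. By stationarity, $d^{ii}(x,x+y)$ is the probability that $a^i_1(x)\ne a^i_1(x+y)$, given that draw 0 hits at least one of the two sites. By (12) and (6), we may suppose, with negligible weighted error, that every site hit copies the opponent's action in that draw. There are three possibilities.

- Both sites are hit. They then agree.
- Only the first is hit, with $x^i_0=x+z$ and $|z|\le1<|y-z|$. By (9), the weighted disagreement is $\approx q^{ji}(y-z-\eta)$.
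- Only the second is hit, with $x^i_0=x+y-z$ and $|z|\le1<|y-z|$. The weighted disagreement is $\approx q^{ij}(y-z+\eta)$.

Since $\eta$ is symmetric,

$$q^{ii}(y)\approx\frac1{2+\min\{|y|,2\}}\int_{|z|\le1<|y-z|}E\bigl[(q^{12}+q^{21})(y-z-\eta)\bigr]\,dz.$$

The right side does not depend on $i$, so the far terms of $H_1$ and $H_2$ agree up to a negligible error. So do the near terms, because $q^{21}(\eta_2)\approx q^{12}(-\eta_2)$ and negating all coordinates preserves nearness. Thus $H_1\approx H_2$.

For the lower bound, all inequalities in this paragraph and the next hold up to negligible errors. The density of $Y_2-Y_1$ is bounded below on $[1,\frac32]$, since $z_2-z_1$ is triangular on $[-2,2]$ and $\Pr[|\eta_2-\eta_1|\le\frac14]>0$. Hence $\int_1^{3/2}q^{jj}\le CH_i$. For $|y|\le\frac14$, average the inequality $q^{jj}(y)\le q^{jj}(y+y')+q^{jj}(y')$ over those $y'$ for which both $y'$ and $y+y'$ lie in $[1,\frac32]$. This gives $q^{jj}(y)\le CH_1$ for both values of $j$. The triangle inequality extends the bound to all bounded $y$.

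Near cases have positive probability, so $q^{12}(y')\le CH_1$ for some $|y'|\le2s$. Then $q^{12}(y)\le q^{12}(y')+q^{22}(y-y')\le CH_1$ for all $|y|\le1$, and likewise for $q^{21}$. Taking the supremum gives $D\le CH_1$, which proves (17).

**Step 6: Conclusion.** Add (14) over the two players. By (16), (17), the bound $H_i\le CD$, and $\alpha_1\beta_1+\alpha_2\beta_2>0$,

$$\langle p-Kp\rangle\ge m\bigl(cD-C\sqrt D\bigr)\ge m(c'D-C').$$

Let $\omega(x)=E(x+Y)^+-x^+$. This function is continuous, nonnegative, positive at 0, and zero outside $[-h,h]$. Put $\bar\omega=\int\omega$, and define the local average $\tilde p(x)=\bar\omega^{-1}\int\omega(y)p(x+y)\,dy$.

The function $K\psi-\psi$ is the sum, over the three kinks of $\psi$, of the change in slope times a translate of $\omega$. Also $\tilde p(B+2h)=2$, because sites in $[B+h,B+3h]$ receive only positive payoffs. Since $K$ is symmetric, $\langle p-Kp\rangle=\int p\,(\psi-K\psi)$, and so

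$$m(c'D-C')\le\bar\omega\Bigl[(\ell_1+\ell_2)\,\tilde p(\hat\theta/\tau)-\ell_1\tilde p(A+h)-2\ell_2\Bigr].$$

As $0\le\tilde p\le2$ and $m\to0$, this yields both

$$D\le\frac Cm\qquad\text{and}\qquad\liminf\tilde p(\hat\theta/\tau)\ge2\,\frac{\hat\theta-\theta'}{\theta''-\theta'}.$$

Let $|x-x_0/\tau|\le h$, and go from $x$ to $\hat\theta/\tau$ in equal steps of length $y\in[\frac12,1]$. Along the way $\psi\ge c/\tau$. Therefore

$$|\tilde p(x)-\tilde p(\hat\theta/\tau)|\le C\sum_i\int_{x-h}^{\hat\theta/\tau+h}d^{ii}(x',x'+y)\,dx'\le C\tau D\le\frac CL\to0.$$

The process does not depend on $\hat\theta$, which may be taken arbitrarily close to $\theta''$. Hence $\tilde p(x)\to2$ uniformly over these $x$, and the integral of $2-p$ over them tends to zero. Since $Y$ has a bounded density, (12) and (14) give

$$1-p^i(x_0/\tau)\le K(1-p^j)(x_0/\tau)+Cm\to0.\qquad\square$$

### A.3 Proofs of Theorem 3.1(i) and Proposition 4.1

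From now on we take $v_i=u_i$. Fix offsets $o_1=-o_2$, to be chosen below, and let $h=2+2s+|o_1|$. Call $\kappa$ a *cover* at time $t$ if $R^i_t(x)>0$ for both players and all possible signals $x>\kappa+o_i$. Almost surely, $B+h$ is always a cover.

Let $\kappa\ge A$ be a cover. A draw with $\theta_t>\kappa+h$ leads both players to invest and adds positive payoffs. A draw with $\theta_t<\kappa-h$ hits no covered site. So $\kappa$ remains a cover unless $|\theta_t-\kappa|\le h$, and in any case $\kappa+2h$ is a cover at time $t+1$.

We define a slowly moving cover $\kappa_t\in[A+2h,B+h]$. Set $\kappa_t=B+h$ for $t\le0$. Call period $t\ge0$ *active* if $|\theta_t-\kappa_t|\le h$. After an inactive period, $\kappa_{t+1}=\kappa_t$. After an active one, $\kappa_{t+1}$ is the smallest cover at time $t+1$ that lies in $[A+2h,B+h]$ and within $2h$ of $\kappa_t$. Given the past, each period is active with probability $2h\nu$.

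By stationarity, $\Pr[R^i_0(x_0/\tau)\le0]\le\Pr[\kappa_t\ge x_0/\tau-h]$ for every $t$. It therefore suffices to make a time average of the right side small.

**Lemma A.2.** *Let $W_t(w)=\sum_{r<t}e^{-(t-1-r)/L}\,\mathbf 1\{|\theta_r-\kappa_t|\le w\}$. For $w\ge1$, $EW_t(w)\le Cm(w+m)$.*

*Proof.* The number $N$ of active periods strictly between $r$ and $t$ is independent of the draws up to time $r$. If $|\theta_r-\kappa_t|\le w$, then $|\theta_r-\kappa_r|\le w+2h(1+N)$. This has probability at most $C\nu(w+\nu(t-r))$. Sum over $r$ with the discount weights. □

*Proof of Theorem 3.1(i).* Here $m\to\infty$. The left side of (3) is negative at $\theta'$. We can therefore choose the offsets and $\delta\in(0,1)$ so that $\Gamma(o_i-o_j-\delta)>\pi_i(\theta')$ for both players.

Let $k\in[A+2h,B+h]$ and $x\in[k+o_i-\delta,\,k+o_i+2h]$. In a period $r$ in which $k$ is a cover, the amount added to $R^i(x)$ is at least

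$$g(x^i_r-x)\,u_i\bigl(\theta',\mathbf 1\{x^j_r>k+o_j\}\bigr).$$

This variable has mean

$$\nu\,\bigl[u_i(\theta',1)-u_i(\theta',0)\bigr]\bigl[\Gamma(x-k-o_j)-\pi_i(\theta')\bigr]\ge c\nu.$$

Partition the range of $x$ into a fixed number of short cells, and let $X_r$ be the infimum of the variable over a cell. By A4, $EX_r\ge c\nu$ if the cells are short enough. The $X_r$ are independent and bounded, and $\Pr[X_r\ne0]\le C\nu$.

Divide time into epochs, each consisting of $\lceil m^3\rceil$ stages of $\lceil mL\rceil$ periods. Consider an epoch with stage boundaries $t_0<t_1<\cdots$, and write $\kappa=\kappa_{t_0}$. For a large constant $C_1$, define levels

$$k_0=\min\{\kappa+C_1m^2,\,B+h\},\qquad k_{q+1}=\max\{k_q-\delta,\,\kappa-1,\,A+2h\}.$$

For each stage $q$, player and cell, let $S_t=\sum_{r=t_q}^{t-1}\rho_i^{t-1-r}X_r$, where $X_r$ is formed with $k=k_q$. Call the epoch *good* if the following hold.

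(a) The first stage has at most $C_1m^2/(2h)$ active periods, and the second half of the epoch has at least $m^4$.

(b) Throughout the epoch, all scores within distance $m^3/2$ of $\kappa$ are at most $m^{30}$ in absolute value.

(c) For each stage $q$ but the last, each player and each cell, $S_t>\rho_i^{t-t_q}m^{30}$ for all $t\in[t_{q+1},t_{q+2}]$.

Binomial tail bounds show that (a) fails with probability at most $e^{-cm}$. The scores in (b) are bounded by a constant times the sum of $W_{t_0}(m^3)$ and the number of the epoch's draws within $m^3$ of $\kappa$. By Lemma A.2, this sum has mean at most $Cm^8$. So (b) fails with probability at most $Cm^{-22}$.

For (c), condition on the draws before $t_0$. When $t\ge t_{q+1}$, the right side in (c) is below 1, while $S_t$ has mean at least $cm$ and variance at most $Cm$. Bernstein's inequality gives $\Pr[S_t\le C]\le e^{-cm}$. A first failure at a time $t>t_{q+1}$ requires both $X_{t-1}\ne0$ and $S_{t-1}\le C$, and these events are independent. Thus (c) fails with probability at most $Cm^3(1+\nu\lceil mL\rceil)e^{-cm}$. Altogether, an epoch is bad with probability at most $Cm^{-22}$.

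In a good epoch, $k_0$ is a cover throughout $[t_0,t_1]$, by (a). Suppose that $k_q$ is a cover throughout $[t_q,t-1]$ for some $t\in[t_{q+1},t_{q+2}]$. Then $k_q+2h$ is a cover at time $t$. On $[k_q+o_i-\delta,\,k_q+o_i+2h]$, conditions (b) and (c) give

$$R^i_t\ge S_t-\rho_i^{t-t_q}m^{30}>0.$$

So $k_q-\delta$ is a cover at time $t$. By induction, each $k_q$ is a cover throughout its stage.

The levels reach $\max\{\kappa-1,A+2h\}$ within $O(m^2)$ stages. The moving cover never exceeds $k_0$, and by (a) it has enough active periods to descend at least to that final level.

Let $N$ be the number of active periods in the epoch, so that $EN^2\le Cm^{10}$. By the Cauchy–Schwarz inequality, the expected change in $\kappa_t$ over the epoch is at most

$$-\Pr[\kappa\ge A+2h+1]+E[1+2hN;\text{bad}]\le-\Pr[\kappa\ge A+2h+1]+Cm^{-6}.$$

Since $\kappa_t$ is bounded, the average of $\Pr[\kappa\ge A+2h+1]$ over epochs has upper limit at most $Cm^{-6}$, which tends to zero. □

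*Proof of Proposition 4.1.* By reflection, assume $\mu>0$. Signals below $\theta_-$ receive only negative payoffs once $\tau$ is small. It remains to treat $x_0>\theta_-$. Take zero offsets, and note that $m\to0$.

A draw $\theta_t$ hits the sites in $[\theta_t-1-\mu,\,\theta_t+1-\mu]$. If $\theta_t\le\kappa_t$, then $\max\{\kappa_t,\theta_t+1-\mu\}$ is a cover at time $t+1$. If $\theta_t>\kappa_t$, both players invest, and each site hit gains at least a fixed positive amount. The scores on $[\kappa_t-2,\kappa_t]$ are at least $-CW_t(4)$. So if $W_t(4)<c$ for a suitable $c$, then $\min\{\kappa_t,\theta_t-1-\mu\}$ is a cover at time $t+1$.

When $W_t(4)<c$ and $\kappa_t\ge A+2h+2$, the conditional mean of $\kappa_{t+1}-\kappa_t$ is therefore at most

$$\tfrac\nu2\bigl[(1-\mu)^2-(1+\mu)^2\bigr]=-2\mu\nu.$$

Its conditional mean and second moment are always at most $C\nu$. By Lemma A.2, $\Pr[W_t(4)\ge c]\le Cm$. Choose $f$ with $f'(\kappa)=\min\{1,\sqrt\tau\,(\kappa-A-2h-2)^+\}$. Taylor's formula gives

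$$E[f(\kappa_{t+1})-f(\kappa_t)]\le\nu\bigl(-2\mu\,Ef'(\kappa_t)+Cm+C\sqrt\tau\bigr).$$

The time average of $Ef'(\kappa_t)$ thus has upper limit at most $C(m+\sqrt\tau)$. This suffices, because $f'=1$ above $x_0/\tau-h$. □

### A.4 Proof of Proposition 4.2

Let $F$ be the distribution function of $\vartheta$, and fix $x_0\in M$. We show that scores are positive on any given finite set of interior signals at or above $x_0$ with probability at least $F(x_0)-o(1)$. By reflection, they are negative on any finite set at or below $x_0$ with probability at least $1-F(x_0)-o(1)$. When both sets contain $x_0$, these events are disjoint, so in the limit they exhaust the probability. Applying this at each point of $\Xi\cap M$, and at points approaching the ends of $M$, proves the proposition.

The two stationary scores coincide. Write $u=u_i$ and $\rho=\rho_i$, scale $g$ to equal 1 on its window, and use zero offsets. Choose $\theta'\in(\theta_-,x_0)$, put $A=\theta'/\tau$, and now put $B=\theta_+/\tau+1$. Then $B$ is always a cover. One draw raises a cover above $\theta_-/\tau$ by at most 1.

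For an integer $G$, let $\zeta=\rho^G\max|u|/(1-\rho)$. This bounds the absolute score at any site not hit in the last $G$ periods. Take $G$ large enough that $2\zeta<u(\theta',1)$.

**Step 1: Cycles.** A cycle starts from a cover $\kappa\in[A,B]$ such that none of the last $G$ draws fell within distance 3 of $\kappa$. Scores on $[\kappa-2,\kappa+2]$ are then at least $-\zeta$. The first cycle starts at the first nonnegative time at which $B$ has this property.

A *visit* is a draw within distance 5 of the anchor. The anchor is $\kappa$ until the third visit, and is $\min\{\kappa+l,B\}$ after visit $l\ge3$. The cycle ends when a visit has been followed by $G$ periods without one. Its number of visits $N$ satisfies $\Pr[N\ge l]\le(10G\nu)^{l-1}$.

We now define $\xi$ so that $\kappa+\xi$ is a cover when the cycle ends. If $N\ge3$, take $\xi=N$. Otherwise, measure positions from $\kappa$ and put

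$$\Phi_z(k)=\begin{cases}\min\{k,z-1\}&z>k,\\ \max\{k,z+1\}&z\le k.\end{cases}$$

If there is one visit, at $z$, take $\xi=\Phi_z(0)$. This gives a cover: a visit above the cover adds more than $\zeta$ to every site it hits, and a visit below it affects nothing above $z+1$.

Suppose there are two visits, at $z$ and then, $k$ periods later, at $y$. Put $\theta=\tau\kappa$. Take $\xi=\Phi_y(\Phi_z(0))$, with two corrections.

- If $z>0$, $y\le\Phi_z(0)$ and $\rho^ku(\theta,1)+u(\theta,0)>2\zeta$, subtract $(y-z+2)^+$. Here the older, positive case keeps the overlap $[z-1,y+1]$ positive.
- If $z\le0$, $y>\Phi_z(0)$ and $u(\theta,1)+\rho^ku(\theta,0)\le2\zeta$, add $(z-y+2)^+$. Here the newer, positive case may fail to win the overlap $[y-1,z+1]$, so we give it up. If the payoff inequality is reversed, the newer case does win the overlap.

In the margin $2\zeta$, one half absorbs the old score, and the other absorbs the variation of $u$ near $\theta$ when $\tau$ is small. In the remaining configurations, the reasoning for one visit applies twice.

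The next cycle starts from the point $\kappa'$ of $[A,B]$ nearest to $\kappa+\xi$. This is a cover within distance 2 of the final anchor, so the starting condition holds again.

**Step 2: Drift.** Let $n_G(\theta)$ be the number of $k\in\{1,\dots,G\}$ satisfying the payoff inequality in the first correction, minus the number satisfying the one in the second.

The first visit is uniform on $[-5,5]$. A second and last visit occurs at gap $k$ in $dy$ with probability $\nu(1-10\nu)^{k-1+G}dy$. The uncorrected displacements are odd functions of the positions almost everywhere, so they contribute nothing to the mean. Each correction integrates over its region to

$$\int_0^1\tfrac12\,dz+\int_1^2\tfrac12(2-z)^2\,dz=\tfrac23 .$$

Consequently, given the past and uniformly in $\kappa$,

$$E\xi=-\frac{\nu\,n_G(\theta)}{15}+O(\nu^2),\qquad E\xi^2=\frac1{15}+O(\nu),\qquad E|\xi|^3=O(1).$$

For any $f$ with a bounded and uniformly continuous second derivative, it follows that

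$$E[f(\theta+\tau\xi)-f(\theta)]=\frac{\tau^2}{30}\bigl[f''(\theta)-2\phi\,n_G(\theta)f'(\theta)+o(1)\bigr].\tag{18}$$

**Step 3: The long-run distribution.** Each $n_G$ is bounded and nondecreasing, and $n_G(\theta^*)=0$ for large $G$. As $G\to\infty$, $n_G\to n$ almost everywhere on $M$, with locally uniform bounds. So the functions $\exp(-2\phi\int_{\theta^*}^\theta n_G)$ are eventually bounded by 1 and converge to (5) on $M$.

Fix $\varepsilon>0$ and put $\lambda=1-F(x_0)+\varepsilon$. Take $\theta'$ close to $\theta_-$, then $G$ large, then a continuous $\tilde n\le n_G$ close to $n_G$ in $L^1$. Let $w(\theta)\propto\exp(-2\phi\int_{\theta^*}^\theta\tilde n)$, normalized to be a density on $[\theta',\theta_+]$. With these choices there is a continuous nondecreasing function $\chi$, equal to 0 at and below $\theta'$ and to 1 at and above $x_0$, such that $\int_{\theta'}^{\theta_+}\chi w<\lambda$.

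On a neighborhood of $[\theta',\theta_+]$, define $f$ by

$$f'(\theta)=\frac1{w(\theta)}\int_{\theta'}^\theta(\lambda-\chi)\,w .$$

Then $f''-2\phi\tilde nf'=\lambda-\chi$. The function $\lambda-\chi$ is nonincreasing and positive at $\theta'$, and the integral is positive at $\theta_+$. So $f'$ is negative just below $\theta'$, and positive on $(\theta',\theta_+]$ and slightly beyond.

Extend $f$ to the real line, keeping these signs of $f'$ and the regularity required for (18). Moving $\kappa+\xi$ to the nearest point of $[A,B]$ then cannot increase $f(\tau\,\cdot)$. Since $\tilde n\le n_G$, equation (18) gives

$$E[f(\tau\kappa')-f(\tau\kappa)\mid\text{past}]\le\frac{\tau^2}{30}\bigl[\lambda-\chi(\tau\kappa)+o(1)\bigr].$$

The function $f$ is bounded on the range of $\tau\kappa$. By the strong law for martingale differences, the upper long-run fraction of cycles with $\tau\kappa\ge x_0$ is almost surely at most $\lambda+o(1)$.

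In each cycle, $\kappa$ remains a cover until the first visit. This wait is geometric with mean $1/(10\nu)$, independently of the past. The rest of the cycle lasts at most $GN$ periods, a quantity with bounded mean and variance. By the same strong law, the upper long-run fraction of periods with no cover below $x_0/\tau$ is almost surely at most $\lambda+o(1)$.

By stationarity and Fatou's lemma, scores are positive on the given finite set with probability at least $F(x_0)-\varepsilon-o(1)$. Lemma A.1 transfers this bound to the actual process, and $\varepsilon$ is arbitrary. □

## References

Block, J. I., D. Fudenberg, and D. K. Levine (2019). Learning dynamics with social comparisons and limited memory. *Theoretical Economics 14*, 135–172.

Carlsson, H. and E. van Damme (1993). Global games and equilibrium selection. *Econometrica 61*, 989–1018.

Cox, J. T., R. Durrett, and E. A. Perkins (2013). Voter model perturbations and reaction diffusion equations. *Astérisque 349*.

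Harsanyi, J. C. and R. Selten (1988). *A General Theory of Equilibrium Selection in Games*. Cambridge, MA: MIT Press.

Koh, A., R. Li, and K. Uzui (2025). Inertial coordination games. arXiv:2409.08145.

Liggett, T. M. (1985). *Interacting Particle Systems*. New York: Springer.

Sandholm, W. H. (2010). Orders of limits for stationary distributions, stochastic dominance, and stochastic stability. *Theoretical Economics 5*, 1–26.

Steiner, J. and C. Stewart (2007). Learning by similarity in coordination problems. CERGE-EI Working Paper 324.

Steiner, J. and C. Stewart (2008). Contagion through learning. *Theoretical Economics 3*, 431–458.

Sturm, A. and J. M. Swart (2008). Tightness of voter model interfaces. *Electronic Communications in Probability 13*, 165–174.

Sun, R., J. M. Swart, and J. Yu (2018). Equilibrium interfaces of biased voter models. arXiv:1804.04342.

Xu, K. and S.-Y. Yun (2019). Reinforcement with fading memories. arXiv:1907.12227.

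Young, H. P. (1993). An evolutionary model of bargaining. *Journal of Economic Theory 59*, 145–168.
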